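\documentclass[smallextended]{svjour3}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb}
\smartqed
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\err}{\operatorname{err}}

\begin{document}
\title{On best-fitting power diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Clusterings and segmented images are often modelled by power diagrams, also known as Laguerre tessellations or multiclass linear classifiers. A linear program decides whether an exact fit exists. For noisy data one wants the diagram that misclassifies least. If the sites are free, the methods known to us either give no guarantee for this task or take time exponential in the number $k$ of cells.

We give a quasi-polynomial approximation scheme. For a labelled image in any fixed dimension, it finds a power diagram whose misclassified volume is within $\delta$ of the global optimum for the same number of cells. The running time is $\exp((\delta^{-1}\log k)^{O(1)})$ times a polynomial in the input length. Nothing is assumed about the noise, the sites or the shapes of the cells. The main ingredient is a separator theorem for arbitrary convex functions.

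In the plane, we obtain such a scheme for arbitrary point sets, competing with all diagrams of inverse polynomial margin. If each cluster may receive only one cell, our guarantees lose a factor of at most two. We show that some loss is then unavoidable, and that for arbitrary point sets in three dimensions every constant factor is Unique-Games-hard.
\end{abstract}

\section{Introduction}
A partition of data into $k$ clusters is easy to store, to interpret and to extend to new points if it is induced by a power diagram. Measured data hardly ever has this property exactly. One then asks for the diagram that comes closest, in the sense that it leaves as little of the data as possible outside of the proper cells.

We study this question when all parameters of the diagram, including the sites, are free, and when $k$ is large. We show that a globally near-optimal diagram can be found by divide and conquer, even though the cells of a power diagram constrain each other over long distances.

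\subsection{Motivation and state of the art}
Consider customers in the plane that are assigned to $k$ facilities. The assignment is a balanced least-squares assignment for some positions of the facilities precisely if the clusters lie in the cells of a power diagram \cite{aha}. So the least number of points that a power diagram misclassifies tells us how many exceptions the assignment contains, and the points themselves are its outliers.

Borgwardt \cite{b} approaches this number through {\bf soft power diagrams}. His programs trade a shared Euclidean margin against penalties, in such a way that at most a prescribed number $t$ of points violate the margin. For fixed sites they are linear programs. For free sites they are non-convex, and he computes local optima. The smallest $t$ that leads to a non-negative margin bounds the number of outliers from above, with no guarantee on the gap.

The same problem is central to the modelling of polycrystals. There the data is a two- or three-dimensional image whose voxels are labelled by hundreds or thousands of grains. Diagrams are fitted by stochastic search \cite{spettl}, linear programming \cite{afgk} or logistic regression \cite{bbgm}; see \cite{survey} for a comparison. For fixed $k$ and fixed dimension, the best fit can be found by enumeration \cite{afgk}. We know of no earlier algorithm that comes within a small additive error of it in time subexponential in $k$. On the line, the problem is the convex recoloring of strings, which has a $2$-approximation \cite{ms}.

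In learning theory, there are recent polynomial-time algorithms that compete with the best multiclass linear classifier under Gaussian or log-concave distributions \cite{dim,dkm}. They work in high dimension, but they combine binary classifiers and need not return a power diagram. In our setting, returning a power diagram is the whole difficulty, as the image itself is a classifier without errors.

Our algorithm follows the scheme of Adamaszek and Wiese \cite{aw}: guess a simple separator and recurse. The closest precedent is due to Mustafa, Raman and Ray \cite{mrr}, who combine $\varepsilon$-nets with planar separators to cover points by given halfspaces in $\R^3$. Our planar construction uses the same combination. Two further obstacles have to be overcome. First, the cells are not chosen from a given list. They are real unknowns, possibly on exponentially many scales, and they must remain compatible across the separator. Second, planarity is not available for $d\geq 3$, where all pairs of cells may be adjacent.

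\subsection{Results and outline}
Our main result is Theorem \ref{thm:images}. Given an image in $[0,1]^d$ with $k$ labels and a number $\kappa\leq k$, we compute a power diagram with at most $\kappa$ labelled cells whose misclassified volume is at most
$$\mathrm{opt}+\delta,\qquad\text{in time}\qquad N^{O(1)}\exp\big((\delta^{-1}\log k)^{O(1)}\big).$$
Here $d$ is fixed, $N$ is the input length, and $\mathrm{opt}$ refers to all power diagrams with at most $\kappa$ labelled cells.

Theorem \ref{thm:plane} gives the corresponding result for any $n$ points in the unit square. If some diagram has only $t$ margin error points at margin $\epsilon$, we find one that misclassifies at most $t+\delta n$ points, in time $N^{O(1)}(n/\epsilon)^{O(\delta^{-1}\log^3n)}$.

If no label may be used twice, as in \cite{b}, both bounds remain true against all diagrams whose cells retain two thirds of their clusters. Against arbitrary diagrams they become $2\,\mathrm{opt}+\delta$ and $2t+\delta n$. Proposition \ref{prop:factor} shows that the factor cannot be $1$ in general. Theorem \ref{thm:hard} shows that the result for point sets does not extend to $\R^3$. Our running times are of theoretical interest only, and we leave open whether polynomial time or a factor below $2$ is possible.

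Chapter 2 introduces {\bf walls}, the separators that we use. Chapter 3 shows that a diagram can be recovered if it has a hierarchy of few walls. Chapter 4 contains the geometric core: every power diagram has such a hierarchy, up to a small loss. Chapter 5 derives the applications and their limits.

\section{Power diagrams and walls}
The dimension $d\geq2$ is fixed, and all implied constants depend on $d$ only. Let $\Delta$ be a fixed simplex with integer vertices that contains $[-1,2]^d$. We write $\vol$ for Lebesgue measure scaled to $\vol\Delta=1$. Logarithms are to base $2$.

A {\bf clustering} is a tuple $\mu_1,\dots,\mu_k$ of finite measures on $[0,1]^d$, where $k\geq2$. For a {\bf point set}, $\mu_c$ counts the points of a cluster $C_c$, which have rational coordinates. For an {\bf image}, the cube is divided into equal voxels, each with at most one label, and $\mu_c$ is Lebesgue measure on the voxels of label $c$. So voxels are treated as solid boxes. We denote the input length by $N$.

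\subsection{Power diagrams}
We use the description of a power diagram by affine functions.

\begin{definition}[Labelled power diagram]
A {\bf labelled power diagram} $P$ consists of functions $f_i(x)=s_i^Tx-\gamma_i$ with distinct sites $s_i$, and labels $c(i)\leq k$, for $i\leq\kappa$. With $\varphi:=\max_if_i$, its cells are $P_i:=\{f_i=\varphi\}$. Its {\bf fit} is $\sum_i\mu_{c(i)}(\operatorname{int}P_i)$, and its {\bf error} $\err(P)$ is the total mass minus the fit. It is {\bf injective} if no label is used twice.
\end{definition}

By adding empty clusters, we may assume $\kappa\leq k$. Any finite family of labelled affine functions yields a diagram once we delete the functions that are nowhere strictly maximal. Clusters without a cell can be given one outside of $\Delta$. Following \cite{b}, we call $x\in C_c$ a {\bf margin error point} at margin $\epsilon>0$ if the Euclidean ball of radius $\epsilon$ around $x$ is not contained in a cell of label $c$.

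For an affine function $h$, let $\|h\|:=\max_\Delta|h|$. This is the maximum norm of the vector of values of $h$ at the vertices of $\Delta$, and we identify $h$ with that vector. We put $[h]:=h/\|h\|$ and $[0]:=0$.

We need three standard tools.
\begin{itemize}
\item {\bf Nets} \cite{hw,behw}. For any function $\psi$, the sets $\{\psi<\ell\}$ with $\ell$ affine have VC-dimension at most $d+1$. Hence, for any probability measure, $O(v^{-1}\log\frac1{\theta v})$ independent points meet all such sets of measure at least $v$, with probability at least $1-\theta$.
\item {\bf Planar separators} \cite{lt}. A vertex-weighted planar graph on $r$ vertices has $O(\sqrt r)$ vertices whose removal leaves only components with at most $2/3$ of the weight.
\item {\bf Lifting.} Let $\psi$ be convex and let $R\subset\Delta$ be finite. Lift $R$ and the vertices of $\Delta$ to the graph of $\psi$, triangulate the lower convex hull and project it. This gives the {\bf $\psi$-triangulation} of $R$, which covers $\Delta$. For each of its $d$-simplices $T$, the affine interpolant $\ell_T$ of $\psi$ at the vertices of $T$ satisfies
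\begin{equation}\label{eq:lift}
\ell_T\geq\psi\ \text{ on }T,\qquad \ell_T\leq\psi\ \text{ on }R.
\end{equation}
\end{itemize}

\subsection{Wall trees}
Let $\alpha\leq\frac12$ be a power of two. A {\bf wall} is a pair $(\sigma,\ell)$, where $\sigma$ is the convex hull of $d$ points of $\Delta\cap\alpha\mathbb{Z}^d$ and $\ell$ is an affine function. The distance to a wall is the distance to $\sigma$ in the maximum norm. Informally, a wall is an artificial cluster $\sigma$ together with a function that dominates on it.

\begin{definition}[Wall tree]
A {\bf wall tree} is a finite rooted tree in which every node $\nu$ has a region $D_\nu$ and every inner node carries finitely many walls. The region of the root is $\Delta$. The regions of the children of $\nu$ are distinct connected components of $D_\nu$ minus the sets $\sigma$ of the walls of $\nu$. The walls {\bf above} a node are those of its proper ancestors.
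\end{definition}

Note that $D_\nu$ is a connected component of $\Delta$ minus the walls above $\nu$.

\begin{definition}[Certificate]
Let $P$ be a power diagram, and let $U_i\subset P_i$ be measurable for $i\leq\kappa$. A wall tree with at most $M$ walls is an {\bf $(\alpha,m,M)$-certificate} for the $U_i$ if the following hold.
\begin{enumerate}
\item[(C1)] Every wall $(\sigma,\ell)$ satisfies $\ell\geq\varphi$ on $\sigma$.
\item[(C2)] Every $x\in U_i$ lies in the region of a leaf and has distance at least $\alpha$ from the walls above this leaf. Further, $[f_i-h](x)\geq\alpha$ for every $h\neq f_i$ that is the function of such a wall or one of $f_1,\dots,f_\kappa$.
\item[(C3)] Every leaf has at most $m$ walls above it, and its region meets at most $m$ of the $U_i$.
\end{enumerate}
\end{definition}

A wall is allowed to have the function $f_i$ itself. This lets walls pass through large cells.

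\section{Fitting along a wall tree}
In this chapter, we show that the mere existence of a certificate suffices to compute a good diagram. We first give conditions under which solutions for different regions can be merged. Then we discretize the functions.

\subsection{Plans}
Let the integer $b$ bound the diameter of $\Delta$ in the maximum norm, and let $\beta:=\alpha^2/(8b)$.

\begin{definition}[Plan]
A {\bf plan} is a wall tree whose nodes may {\bf open} cells. A cell is a pair $(g,c)$ of an affine function and a label. If it is opened at $\nu$, there has to be a point $a\in D_\nu$ such that every wall $(\sigma,\ell)$ above $\nu$ satisfies
\begin{equation}\label{eq:open}
[g-\ell](a)\geq\alpha/2\qquad\text{and}\qquad[g-\ell]\leq\beta\ \text{ on }\sigma .
\end{equation}
A point $y$ in the region of a leaf is {\bf won} by a cell $(g,c)$ opened on the path to this leaf if
\begin{itemize}
\item $y$ has distance at least $\alpha$ from each wall $(\sigma,\ell)$ above the leaf, and $g(y)\geq\ell(y)$;
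\item $g(y)>g'(y)$ for every other cell $(g',c')$ opened on this path.
\end{itemize}
The {\bf value} of the plan is the sum, over all cells $(g,c)$, of the $\mu_c$-measure of the points they win.
\end{definition}

All of these conditions refer to a single path. Still, they control the cells in all other branches.

\begin{lemma}\label{lem:glue}
The cells opened in a plan yield a labelled power diagram whose fit is at least the value of the plan.
\end{lemma}

\begin{proof}
Let $y$ be won by $(g,c)$, and let $(g',c')$ be opened at a node $\nu$ that is not on the path to the leaf of $y$. We have to show $g'(y)<g(y)$. Let $a\in D_\nu$ be the point from (\ref{eq:open}) for $g'$, and let $\nu'$ be the first node on the way to $\nu$ that leaves the path of $y$. Then $a\in D_{\nu'}$ and $y\notin D_{\nu'}$. So the segment from $a$ to $y$ meets a wall $(\sigma,\ell)$ above $\nu'$, in a point $z$. This wall is above both $\nu$ and the leaf of $y$.

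We have $y=z+t(z-a)$ with $t\geq\alpha/b$. For $u:=[g'-\ell]$, this gives
$$u(y)=u(z)-t\,(u(a)-u(z))\leq\beta-\frac{\alpha}{b}\cdot\frac{\alpha}{4}<0 .$$
Thus $g'(y)<\ell(y)\leq g(y)$. \qed
\end{proof}

\subsection{Rounding the functions}
The distances between sites may vary by factors exponential in $k$, so we cannot enumerate the functions on a common grid. Instead, we describe each function relative to the nearest earlier one. Relative encodings of this kind are used for metric compression in \cite{iw}. Let $B:=\lceil(6m+4)/\beta\rceil$.

\begin{lemma}\label{lem:round}
There is $L=((M+k)\log B)^{O(1)}$ with the following property. Let the nodes of a rooted tree carry ordered lists of affine functions, at most $M+k$ in total and at most $3m$ on each path from the root. Then each function $h$ can be replaced by a function $h'$ such that
\begin{enumerate}
\item[(i)] $\|[h_1'-h_2']-[h_1-h_2]\|\leq\beta$ for all $h_1,h_2$ on a common path; in particular, $h_1=h_2$ implies $h_1'=h_2'$;
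\item[(ii)] $h'=h_0'+2^eu/B$, where $h_0'$ is zero or an earlier replacement on the path, $e\in\{0,\dots,L\}$, and $u$ is an integer vector with $\|u\|\leq4B$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use that $\|[x]-y\|\leq2\|x-y\|$ whenever $\|y\|=1$.

First, we bound the range of scales. Add the zero function to the given ones. For each pair $h_1\neq h_2$, choose an integer vector $u_{12}$ with $\|B[h_1-h_2]-u_{12}\|\leq1$. Consider the linear system
$$\|\tilde h_1-\tilde h_2-\lambda_{12}u_{12}\|\leq\lambda_{12},\qquad\lambda_{12}\geq1,\qquad\tilde0=0,$$
with one unknown $\tilde h$ for each distinct function and one unknown $\lambda_{12}$ for each pair. A large multiple of the given functions is feasible. So there is a solution of encoding length polynomial in that of the system \cite{s}. It satisfies
$$\|[\tilde h_1-\tilde h_2]-[h_1-h_2]\|\leq4/B\qquad\text{and}\qquad1\leq\|\tilde h_1-\tilde h_2\|\leq2^L .$$

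Now we process the tree from the root, starting with $0'=0$. After $t$ functions of a path, the displacement $\tilde h\mapsto h'-\tilde h$ shall be a $(t/B)$-Lipschitz map on these functions and zero. If the next function $\tilde h$ occurred before, we copy its replacement. Otherwise, let $\tilde h_0$ be the nearest earlier one, at distance $\rho$ with $2^e\leq\rho<2^{e+1}$.

A Lipschitz map into a space with the maximum norm extends to a further point with the same constant, coordinate by coordinate. This gives a tentative replacement $h''$ with $\|h''-h_0'\|\leq2\rho$. We round the coordinates of $h''-h_0'$ towards zero to multiples of $2^e/B$. The result has the form (ii). The rounding error is at most $\rho/B$, so the Lipschitz constant grows by at most $1/B$.

In the end, normalized differences have changed by at most $4/B+6m/B\leq\beta$. \qed
\end{proof}

\subsection{The algorithm}
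We search through all plans with short paths and rounded functions.

\medskip\noindent{\bf Algorithm 1: PD-FIT}
\begin{itemize}
\item {\bf Input:} a clustering, and parameters $\kappa,\alpha,m,M$
\item {\bf Output:} a labelled power diagram with at most $\kappa$ cells
\item {\bf 1.} At the current node, enumerate all ways to open cells subject to (\ref{eq:open}) and to add walls. The path may contain at most $m$ walls and $2m$ cells, and all functions must have the form of Lemma \ref{lem:round}(ii).
\item {\bf 2.} If no wall is added, the node is a leaf; compute the mass won in its region. Otherwise, recurse on each component of the region minus the new walls.
\item {\bf 3.} For each $\kappa'\leq\kappa$, keep a best choice that opens at most $\kappa'$ cells in the subtree, distributing the cells among the children by dynamic programming. At the root, return the cells of the best plan.
\end{itemize}

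In {\bf injective mode}, a label $c$ may be used at $\nu$ only if it does not occur earlier on the path and $\mu_c(D_\nu)>\mu_c(\Delta)/2$. Nodes that are not on a common path have disjoint regions, so the output is then injective.

\begin{theorem}\label{thm:alg}
Algorithm 1 runs in time $(kmM/\alpha)^{O(m)}N^{O(1)}$. Suppose that a labelled power diagram with at most $\kappa$ cells has an $(\alpha,m,M)$-certificate for sets $U_i$. Then the output has fit at least $\sum_i\mu_{c(i)}(U_i)$. If the diagram is injective, the same holds in injective mode, with the sum restricted to those $i$ with $\mu_{c(i)}(U_i)>\mu_{c(i)}(\Delta)/2$.
\end{theorem}

\begin{proof}
There are $(kmM/\alpha)^{O(1)}$ choices for a wall or a cell, and a node has $m^{O(1)}$ children. The recursion has depth at most $m$. So it visits $(kmM/\alpha)^{O(m)}$ paths. On each path, all relevant sets are unions of faces of an arrangement of $m^{O(1)}$ hyperplanes. As $d$ is fixed, the components, the test (\ref{eq:open}) and the masses can be computed exactly in time polynomial in $m$, $L$, $\log(1/\alpha)$ and $N$.

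By Lemma \ref{lem:glue}, it remains to find a plan of the claimed value among those enumerated. Take the certificate, and merge each inner node without walls with its only child. For each $i$ in the sum with $U_i\neq\emptyset$, we walk down from the root, keeping $U_i$ inside the current region. We stop at a leaf, or at the first node that has a wall with function $f_i$, and open $(f_i,c(i))$ there.

This walk is possible. Each wall $(\sigma,\ell)$ that we pass has $\ell\neq f_i$. So $f_i>\ell$ on $\operatorname{conv}U_i$ by (C2), while $f_i\leq\ell$ on $\sigma$ by (C1). Thus $\operatorname{conv}U_i$ avoids all of these walls, and $U_i$ lies in the region of a single child.

A path now has at most $m$ cells at inner nodes, and at most $m$ at its leaf by (C3). Condition (\ref{eq:open}) holds for any $a\in U_i$, even with $\alpha$ and $0$ in place of $\alpha/2$ and $\beta$. We apply Lemma \ref{lem:round}. By (i), condition (\ref{eq:open}) is preserved. By (i) and (C2), each point of $U_i$ is won by the cell that replaces $f_i$. In injective mode, the opening is allowed because the region contains $U_i$. \qed
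\end{proof}

\section{Constructing certificates}
We now prove that certificates with polylogarithmic $m$ always exist. A wall function $\ell$ harms the points at which it exceeds $\varphi$, so we have to build separators from functions that do so rarely. In Sections 4.1 and 4.2, we work with a strictly convex, continuously differentiable function $\psi:\R^d\to\R$ in place of $\varphi$. No bound will depend on $\psi$.

\subsection{Caps}
The {\bf cap} of an affine function $\ell$ is the convex set $K(\ell):=\{x\in\Delta:\psi(x)\leq\ell(x)\}$. As $\{\psi=\ell\}$ is a null set, its volume is continuous in $\ell$. Let $\ell_x$ be the tangent function of $\psi$ at $x$. For $x\in K(\ell)$ and $0\leq t\leq1$, put $\ell^t:=(1-t)\ell_x+t\ell$. Then
\begin{equation}\label{eq:shrink}
\psi-\ell^t\geq t(\psi-\ell),\qquad x\in K(\ell^t)\subset K(\ell),\qquad K(\ell^0)=\{x\}.
\end{equation}

For a convex body $K$ with centroid $z$, let $K^\lambda:=z+(1-\lambda)(K-z)$. We use three classical facts. First, $K-K\subset(d+1)(K-z)$. Second, the Lebesgue measure of $K$ is at least $1/d$ times the length of any chord times the measure of the projection of $K$ along that chord. Third, and as a consequence, if $A\subset A'$ are origin-symmetric convex bodies with $\vol A'=O(\vol A)$, then $A'\subset O(1)A$.

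The next lemma adapts the economic cap covering of B\'ar\'any and Larman \cite{bl}. Here caps are measured by their projections to $\Delta$.

\begin{lemma}\label{lem:cover}
\begin{enumerate}
\item[(a)] Let $K=K(\ell)$ have positive volume, let $y\in K^\lambda$, and let $K'=K(\ell')$ with $\ell'(y)\geq\ell(y)$. Then $K-K\subset\frac{d+1}{\lambda}(K'-K')$.
\item[(b)] For $0<v\leq\frac12$, there is a family $\mathcal{Q}_v$ of $O(1/v)$ convex subsets of $\Delta$, each of volume $O(v)$, such that every cap of volume at most $v$ lies in one of them.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u\in\frac{\lambda}{d+1}(K-K)$. Then $y\pm u\in K$, so
$$\psi(y+u)+\psi(y-u)\leq2\ell(y)\leq\ell'(y+u)+\ell'(y-u).$$
Hence one of $y\pm u$ lies in $K'$. So does $y$, and thus $u\in K'-K'$.

(b) By adding a constant to $\ell$, it suffices to cover the caps of volume exactly $v$. Take a maximal family of such caps $K_a$ for which the sets $K_a^{1/2}$ are disjoint. It has at most $2^d/v$ members. For any cap $K$ of volume $v$, there is a point $y\in K^{1/2}\cap K_a^{1/2}$ for some $a$. By (a), one of $K-K$ and $K_a-K_a$ lies in $2(d+1)$ times the other. Their volumes are comparable, so $K-K\subset O(1)(K_a-K_a)$ in both cases. We take the sets $\Delta\cap(K_a+O(1)(K_a-K_a))$. \qed
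\end{proof}

Let $\chi_v(x)$ be the number of members of $\mathcal{Q}_v$ that contain $x$, and let $W_v(x)$ be their union. The mean of $\chi_v$ over $\Delta$ is $O(1)$, and $\vol W_v(x)=O(v\chi_v(x))$.

\subsection{Stable nearest points}
For a finite set $Z\subset\Delta$, we call the minimizers of $\psi-\ell$ on $Z$ the {\bf nearest points} of $\ell$. We will group functions by their nearest point in a random set $Z$, much as one decomposes a metric space around random centers \cite{ckr}. The following lemma is the key step. It says that for most $x$, all small caps that contain $x$ have the same nearest point.

\begin{lemma}\label{lem:stable}
Let $0<v,\theta\leq\frac12$, $\Lambda\geq\theta^{-1}\log\frac1{\theta v}$ and $w:=v\Lambda^{-2d-3}$. There are a finite set $Z\subset\Delta$, a set $G\subset\Delta$ with $\vol G\geq1-O(\theta)$, and a map $q:G\to Z$, such that for all $x\in G$:
\begin{enumerate}
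\item[(i)] if $x\in K(\ell)$ and $\vol K(\ell)\leq w$, then $q(x)$ is the only nearest point of $\ell$, and $K(\ell)\subset W_v(q(x))$;
\item[(ii)] $\chi_v(q(x))\leq\Lambda^{d+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z$ consist of $r=O(\theta\Lambda/v)$ independent uniform points of $\Delta$, and let $x$ be a further one. We show that (i) and (ii) hold with probability $1-O(\theta)$, where $q(x)$ is a nearest point of $\ell_x$. The claim then follows by fixing $Z$.

With probability $1-O(\theta)$, we have $\chi_w(x)\leq\Lambda$, and $Z$ meets every set $\Delta\cap\{\psi<\ell\}$ of volume at least $v$. We assume both. Let $\vol K(\ell)\leq w$, and put $h:=\max\{0,\min_Z(\psi-\ell)\}$. The cap $K(\ell+h)$ has volume at most $v$, and it contains $K(\ell)$ and all nearest points of $\ell$. So all of these lie in a common member of $\mathcal{Q}_v$.

{\em Ties are unlikely.} Suppose that some $\ell$ as in (i) has two nearest points $p\neq p'$. Then $x,p,p'\in Q$ for some $Q\in\mathcal{Q}_v$. Put $u:=p-p'$, $\tau:=\Lambda^{-2}$ and
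$$g(t):=\psi(x+tu)-t\,(\psi(p)-\psi(p')).$$
This function does not involve $\ell$. Because of the tie, it differs from $(\psi-\ell)(x+tu)$ by a constant. We distinguish two cases.

In the first case, one of $x\pm\tau u$ lies outside of $\Delta$, or $g(\tau)$ and $g(-\tau)$ both exceed $g(0)$. Fix $p,p'\in Q$ and a line parallel to $u$. On this line, $x$ has to be within $\tau|u|$ of one of the two ends of the chord of $\Delta$, or of the unique point at which $\psi$ has derivative $\psi(p)-\psi(p')$ along $u$. These points $x$ form a set of length at most $4\tau|u|$. As $Q$ has the chord $[p',p]$, the points $x\in Q$ in this case have volume at most $4d\tau\vol Q=O(\tau v)$.

In the second case, one of $x\pm\tau u$ lies in $\Delta$ and has a value of $g$ at most $g(0)$. This point lies in $K(\ell)$, and hence in $W_w(x)$. For fixed $x$ and $p'$, this confines $p$ to a set of volume $O(\tau^{-d}\Lambda w)=O(\tau v)$.

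We sum over all pairs of sample points and all $Q$. The probability of a tie is at most
$$r^2\cdot O(1/v)\cdot O(v^2)\cdot O(\tau v)=O\big((rv)^2\tau\big)=O(\theta^2).$$
If there is no tie, then by (\ref{eq:shrink}) every $\ell^t$ has a unique nearest point. By continuity it does not depend on $t$, so it equals $q(x)$. This proves (i).

{\em Crowded nearest points are unlikely.} The set $F:=\{\chi_v>\Lambda^{d+1}\}$ has volume $O(\Lambda^{-d-1})$. Choose the constant $h_x$ such that $K_x:=K(\ell_x+h_x)$ has volume $v$. Both $h_x$ and $K_x$ depend continuously on $x$. As $Z$ meets $K_x$, we have $q(x)\in K_x$.

Let $\lambda:=1/\Lambda$. For fixed $y$, consider the compact set $X_y:=\{x\in\Delta:y\in K_x^\lambda\}$. If it is not empty, let $x^*\in X_y$ maximize $\ell_x(y)+h_x$. For every $x\in X_y$, Lemma \ref{lem:cover}(a) gives
$$x-y\in K_x-K_x\subset(d+1)\Lambda\,(K_{x^*}-K_{x^*}).$$
So $\vol X_y=O(\Lambda^dv)$. Further, $\vol(K_x\setminus K_x^\lambda)\leq d\lambda v$. The probability that $Z$ meets $F\cap K_x$ is therefore at most
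$$r\int_\Delta\vol(F\cap K_x)\,dx\leq r\Big(d\lambda v+\int_F\vol X_y\,dy\Big)=O(rv/\Lambda)=O(\theta),$$
where the integrals are taken with respect to $\vol$. This proves (ii). \qed
\end{proof}

\subsection{Certificates for volume}
We apply Lemma \ref{lem:stable} on logarithmically many scales.

\begin{theorem}\label{thm:volume}
For $k\geq2$ and $0<\delta\leq\frac12$, there are parameters with
$$m,\ \log M,\ \log(1/\alpha)\ \leq\ (\delta^{-1}\log k)^{O(1)}$$
such that every power diagram with at most $k$ cells has an $(\alpha,m,M)$-certificate for sets $U_i$ with $\vol(\Delta\setminus\bigcup_iU_i)\leq\delta$.
\end{theorem}

\begin{proof}
It suffices to lose volume $O(\delta)$. Choose an integer $J=O(\log(k/\delta))$ such that $2^{-J}$ is less than half the volume of a ball of radius $\delta/k$. Put $\theta:=\delta/J$ and $\Lambda:=\theta^{-1}\log(2^J/\theta)$. For $1\leq j\leq J$, let $v_j:=2^{-j}$ and $w_j:=v_j\Lambda^{-2d-3}$. Fix a grid $\alpha_0\mathbb{Z}^d$, where $\alpha_0=\Theta(w_J)$ is a power of two. We take it so fine that counting grid points determines the volume of every convex subset of $\Delta$ up to $w_J/2$.

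{\em Step 1: a tree for $\psi$.} Lemma \ref{lem:stable} gives $Z_j,G_j,q_j$ for each $v_j$. The set $G:=\bigcap_jG_j$ has volume $1-O(\delta)$. We build a tree whose regions meet $G$, such that $q_j$ is constant on $G\cap D$ for every region $D$ at depth $j\geq1$.

Consider a region $D$ at depth $j-1$. All caps of volume $w_j$ that meet $G\cap D$ lie in one union of at most $\Lambda^{d+1}$ convex sets of volume $O(v_j)$. For $j=1$ this union is $\Delta$. For $j>1$ it is $W_{v_{j-1}}(q)$, where $q$ is the value of $q_{j-1}$ on $G\cap D$. For each such cap $K(\ell)$, we have $\psi<\ell$ at a fraction $\Lambda^{-O(1)}$ of the grid points of the union. So there is a net $R$ of $\Lambda^{O(1)}$ grid points that contains such a point for each of these caps. It follows that
\begin{equation}\label{eq:small}
\ell\leq\psi\text{ on }R\quad\text{and}\quad K(\ell)\cap G\cap D\neq\emptyset\qquad\Longrightarrow\qquad\vol K(\ell)\leq w_j .
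\end{equation}
Indeed, otherwise apply (\ref{eq:shrink}) at a point of $K(\ell)\cap G\cap D$. Some $K(\ell^t)$ with $t>0$ has volume $w_j$. Then $\psi<\ell^t$ at a point of $R$, and hence $\psi<\ell$ there.

Take the $\psi$-triangulation of $R$. If $j=J$, the node is a leaf, and we record the list of all $\ell_T$. By (\ref{eq:lift}) and (\ref{eq:small}), each point of $G\cap D$ lies in a cap $K(\ell_T)$ of volume at most $2^{-J}$.

If $j<J$, we color each simplex $T$ by a nearest point of $\ell_T$ in $Z_j$. Let $T,T'$ have different colors and a common facet $\sigma$. By continuity, some convex combination $\ell$ of $\ell_T$ and $\ell_{T'}$ has two nearest points. We add the wall $(\sigma,\ell)$. By (\ref{eq:lift}), we have $\ell\geq\psi$ on $\sigma$ and $\ell\leq\psi$ on $R$. By (\ref{eq:small}) and Lemma \ref{lem:stable}(i), the cap $K(\ell)$ misses $G\cap D$. So $\ell<\psi$ on $G\cap D$, and $\sigma$ misses $G\cap D$.

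The children are the components that meet $G$. The simplices that contain a given point are connected through facets that contain this point. So the color is locally constant off the walls, and constant on each child. A point $x\in G\cap D\cap T$ lies in $K(\ell_T)$, so the color of $T$ is $q_j(x)$, again by (\ref{eq:small}) and Lemma \ref{lem:stable}(i). Thus the children have the required property.

Every node has $\Lambda^{O(1)}$ walls or list entries. So $m=J\Lambda^{O(1)}$ bounds both the number of walls on a path and the length of a list. Every node has $m^{O(1)}$ children, and we may take $M=m^{O(J)}$.

{\em Step 2: passing to $\varphi$.} We apply Step 1 to
$$\psi_\eta(x):=\eta\ln\sum_i\exp(f_i(x)/\eta)+\eta|x|^2,$$
which tends to $\varphi$ uniformly on $\Delta$ as $\eta\to0$. The grid and the size bounds do not depend on $\eta$. So along a sequence $\eta\to0$, the tree, its regions, the sets $\sigma$ and the lengths of the lists are constant. All wall and list functions are convex combinations of interpolants on grid simplices. They are therefore bounded, and we may assume that they converge.

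The limit tree satisfies (C1). Let $G^*$ be the set of points that lie in $G$ for infinitely many members of the sequence. By Fatou's lemma, $\vol G^*\geq1-O(\delta)$. Each $x\in G^*$ lies in the region of a leaf, and $\ell(x)\leq\varphi(x)$ for all walls above this leaf. Further, one entry of the list of this leaf serves $x$ infinitely often. By Fatou's lemma again, its limit $\ell^*$ satisfies
\begin{equation}\label{eq:list}
\ell^*(x)\geq\varphi(x)\qquad\text{and}\qquad\vol(\Delta\cap\{\ell^*>\varphi\})\leq2^{-J}.
\end{equation}

{\em Step 3: the sets $U_i$.} Start with $G^*\cap P_i$, and remove the points within distance $\delta/k$ of the boundary of $P_i\cap\Delta$. By convexity, this costs volume $O(\delta)$ in total. For a remaining point $x$, we have $\ell^*=f_i$. Otherwise $\ell^*>f_i=\varphi$ on half of the ball of radius $\delta/k$ around $x$, in contradiction to (\ref{eq:list}). This gives (C3).

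Finally, we remove the points that violate (C2). Those within distance $\alpha$ of a wall have volume $O(M\alpha)$. All others lie in one of at most $k(k+M)$ sets $\{0\leq[f_i-h]<\alpha\}$ with $h\neq f_i$. If such a set meets $\Delta$, then $[f_i-h]$ varies by at least $\frac12$ on $\Delta$, so the set is a slab of width $O(\alpha)$. We let $\alpha$ be the largest power of two not exceeding $\alpha_0$ and $\delta/(k(k+M))$. \qed
\end{proof}

\subsection{Certificates for planar point sets}
In the plane, the separator theorem for planar graphs takes the place of Lemma \ref{lem:stable}.

\begin{theorem}\label{thm:planarcert}
Let $d=2$, $n\geq2$ and $0<\epsilon,\delta\leq\frac12$. Let $X\subset[0,1]^2$ consist of at most $n$ points, each the center of a disc of radius $\epsilon$ inside a cell of a power diagram $P$. Then $P$ has an $(\alpha,m,M)$-certificate for sets $U_i\subset X$ that cover all but $\delta n$ points of $X$, where $m=O(\delta^{-1}\log^3n)$, $M=n^{O(1)}$ and $\alpha=\Theta((\epsilon/n)^4)$.
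\end{theorem}

\begin{proof}
We may assume $\delta\geq1/(2n)$. We give each $x\in X$ four {\bf guards} from $\alpha\mathbb{Z}^2$, one in each of the squares $x+(\pm[\frac\epsilon4,\frac\epsilon2])\times(\pm[\frac\epsilon4,\frac\epsilon2])$. They lie in the cell of $x$, and their convex hull contains $x+[-\frac\epsilon4,\frac\epsilon4]^2$.

We can arrange that all segments between guards or vertices of $\Delta$ have distance at least $\alpha$ from $X$. To this end, choose the guards one at a time, each at distance at least $\sqrt\alpha$ from $X$. For each earlier guard or vertex $p$ and each $y\in X$, it suffices to avoid a strip of width $O(\sqrt\alpha)$ around the line through $p$ and $y$. This excludes an area of $O(n^2\sqrt\alpha)$. So a grid point remains if $\alpha$ is a small multiple of $(\epsilon/n)^4$.

Each node has a set $Y$ of surviving points in its region, with $Y=X$ at the root. If $Y$ lies in one cell, the node is a leaf. Otherwise, for a parameter $r$, choose a net $R$ of $O(r\log r)$ guards of $Y$. It meets every set $\{\varphi<\ell\}$ that contains a fraction $1/r$ of these guards. By (\ref{eq:lift}), each function $\ell_T$ of the $\varphi$-triangulation of $R$ exceeds $\varphi$ at no more than $4|Y|/r$ of them.

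Weight each triangle by its number of points of $Y$, and take a separator of $O(\sqrt{r\log r})$ triangles in the dual graph. For each separator triangle $T$, we add its three edges as walls with function $\ell_T$. We discard the points of $Y$ that have a guard at which one of these functions exceeds $\varphi$. This is a fraction $O(\sqrt{\log r/r})$ of $Y$. The children are the components that contain surviving points.

Let $x\in P_i$ survive, and let $T$ be a separator triangle. Then $f_i-\ell_T\geq0$ on $x+[-\frac\epsilon4,\frac\epsilon4]^2$. So either $f_i=\ell_T$ or $[f_i-\ell_T](x)=\Omega(\epsilon)$. The same estimate holds for $[f_i-f_j](x)$ with $j\neq i$. This gives (C2), and (C1) follows from (\ref{eq:lift}).

If $x\in T$, then $\ell_T(x)\geq f_i(x)$, and so $f_i=\ell_T$. Hence the children inside separator triangles are leaves. All other children keep at most $2|Y|/3$ points. The depth is thus $O(\log n)$, with at most $n$ nodes on each level. With $A:=\delta^{-1}\log n$, a suitable $r=O(A^2\log A)$ bounds the total loss by $\delta n$. A node then has $O(A\log A)=O(\delta^{-1}\log^2n)$ walls. We let $U_i$ consist of the points of $P_i$ that reach a leaf. \qed
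\end{proof}

\section{Applications}
We now combine Algorithm 1 with the two constructions, and then turn to the limits of such results.

\subsection{Fitting diagrams to images}

\begin{theorem}\label{thm:images}
Let $d$ be fixed. Given an image with $k$ clusters, $\kappa\leq k$ and $0<\delta\leq\frac12$, one can compute each of the following deterministically in time $N^{O(1)}\exp((\delta^{-1}\log k)^{O(1)})$.
\begin{enumerate}
\item[(a)] A labelled power diagram $P$ with at most $\kappa$ cells such that $\err(P)\leq\err(P^*)+\delta$ for every labelled power diagram $P^*$ with at most $\kappa$ cells.
\item[(b)] An injective diagram $P$ such that $\err(P)\leq2\err(P^*)+\delta$ for every injective $P^*$. If each cell of $P^*$ contains at least two thirds of its cluster, then even $\err(P)\leq\err(P^*)+\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Theorem \ref{thm:volume} to $P^*$ with a small constant multiple of $\delta$, so that
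$$\sum_i\mu_{c(i)}(P_i^*\setminus U_i)\leq\delta/4 .$$
The parameters $\alpha,m,M$ do not depend on $P^*$. Theorem \ref{thm:alg} gives the running time and (a).

For (b), we use injective mode with $\kappa=k$. Put $u_c:=\mu_c(U_i)$ if $c=c(i)$, and $u_c:=0$ if $c$ is not used. Then $\sum_c(\mu_c(\Delta)-u_c)\leq\err(P^*)+\delta/4$. By Theorem \ref{thm:alg}, $\err(P)$ exceeds this sum by at most the sum of those $u_c$ with $u_c\leq\mu_c(\Delta)/2$. Each of these is at most $\mu_c(\Delta)-u_c$, which gives the first bound. Under the additional assumption, each nonzero one is at most $3\mu_c(P_i^*\setminus U_i)$, which gives the second. \qed
\end{proof}

The same argument applies to random samples. In the language of learning theory, it yields a proper agnostic learner.

\begin{corollary}
Consider a distribution on $[0,1]^d\times\{1,\dots,k\}$ whose first marginal has density at most $\rho$. From $O(\delta^{-2}k\log k)$ samples one can compute, with $\exp((\rho\delta^{-1}\log k)^{O(1)})$ arithmetic operations, a labelled power diagram with at most $k$ cells. With probability $0.99$, its misclassification rate is within $\delta$ of the infimum over all such diagrams.
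\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:volume} to a near-optimal diagram, with a small multiple of $\delta/\rho$. The event $\bigcup_iU_i\times\{c(i)\}$ does not depend on the sample, so its frequency is close to its probability. By Theorem \ref{thm:alg}, Algorithm 1 on the sample achieves at least this frequency as its accuracy. The accuracy carries over to the distribution by uniform convergence \cite{behw}: diagrams with $k$ cells produce $(nk)^{O(k)}$ error patterns on $n$ points, so the VC-dimension is $O(k\log k)$. \qed
\end{proof}

\subsection{Outlier detection in the plane}
We return to the question from Section 1.1, with free sites.

\begin{theorem}\label{thm:plane}
Given a clustering of $n\geq k$ points in $[0,1]^2$, $\kappa\leq k$ and $0<\epsilon,\delta\leq\frac12$, one can compute each of the following deterministically in time $N^{O(1)}(n/\epsilon)^{O(\delta^{-1}\log^3n)}$.
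\begin{enumerate}
\item[(a)] A labelled power diagram with at most $\kappa$ cells and error at most $t+\delta n$, where $t$ is the least number of margin error points at margin $\epsilon$ among all such diagrams.
\item[(b)] An injective diagram of error at most $2t+\delta n$, where $t$ is this least number among injective diagrams. The error is at most $t+\delta n$ if the $t$ points make up at most a third of each cluster.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:planarcert}, with $\delta/4$, to an optimal diagram and the $n-t$ points that are not margin error points. Then conclude as in the proof of Theorem \ref{thm:images}, with these points in place of the correctly classified mass of $P^*$. \qed
\end{proof}

One can also keep a margin in the output. Replace each point $x$ by the four points $x\pm\frac\epsilon2e_1$, $x\pm\frac\epsilon2e_2$, whose convex hull contains the disc of radius $\epsilon/3$ around $x$. The new instance has at most $4t$ margin error points at margin $\epsilon/2$. After rescaling, (b) yields a soft power diagram with at most $8t+\delta n$ margin error points at margin $\epsilon/3$.

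\subsection{Limits}
First, the factor in Theorem \ref{thm:images}(b) cannot be removed, unless NP has quasi-polynomial algorithms.

\begin{proposition}\label{prop:factor}
There is $\delta_0>0$ such that it is NP-hard to approximate the least error of an injective diagram for an image within an additive $\delta_0$.
\end{proposition}

\begin{proof}
{\sc Max-3-Sat} is APX-hard even if each variable occurs at most three times \cite{acg}. We may assume that each variable occurs with both signs. We form a word whose letters are the clauses. A variable that occurs in clauses $a,c$ with one sign and in $b$ with the other contributes the block $abacbc$, where $c$ may be absent. A last block lists each clause once. Consecutive blocks are separated by seven copies of a new letter. The length of the word is linear in the number of clauses. The image consists of parallel slabs of equal width, labelled by this word.

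On each line across the slabs, an injective diagram gives disjoint intervals to the letters. Conversely, any such intervals extend to a power diagram. So the best fit is that of the best intervals, and by linearity we may assume that they consist of whole positions of the word.

A clause occurs at most seven times, so nothing is gained by letting its interval span a separator. A clause can always collect one position in the last block. It collects two exactly if its interval contains both of its positions in the block of a variable. There, $a$ and $c$ are compatible with each other, but not with $b$. So the best fit, counted in positions, is the total length of the separators, plus the number of clauses, plus the maximal number of satisfiable clauses. \qed
\end{proof}

Second, for $d\geq3$ it matters that the mass is spread out. For arbitrary point sets, no bound of the form $Ct+\delta n$ with a constant $C$ is available for all $\delta$, unless unique games can be solved in comparable time.

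\begin{theorem}\label{thm:hard}
For every $\eta>0$, it is Unique-Games-hard to distinguish the following two cases for a clustering of $n$ points in $[0,1]^3$.
\begin{enumerate}
\item[(i)] Some injective diagram has at most $\eta n$ margin error points at margin $n^{-O(1)}$.
\item[(ii)] Every injective diagram has error at least $n/100$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eta\leq\frac15$. It is Unique-Games-hard to decide whether a directed multigraph becomes acyclic by deleting a fraction $\eta$ of its arcs, or needs a fraction $\frac12-\eta$ \cite{gmr}. Let the graph have vertices $1,\dots,z-1$, arc set $E$, and no loops or isolated vertices.

We use clusters $C_0,\dots,C_z$. Let $s_i:=(i,i^2,i^3)$, $b_i(x):=s_i^Tx-i^4$ and $n_{ij}:=(s_j-s_i)/|s_j-s_i|^2$. A polynomial $\pi(t)=-t^4+x_3t^3+x_2t^2+x_1t+x_0$ defines the point $x(\pi):=(x_1,x_2,x_3)$, at which $b_i=\pi(i)-x_0$ for all $i$. Let $\xi$ be a small constant times $z^{-3}$, and let $H$ be a large fixed power of $z$.

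For each arc $e=(i,j)$, we put the point
$$x_e:=x\big(-(t-i)^2(t-j)^2\big)+\lambda_en_{ij}$$
into $C_i$, with distinct $\lambda_e\in[\xi,2\xi]$. There $b_j-b_i=\lambda_e$, and all other functions are lower than both by at least $\frac12$.

To the pairs $(0,i)$, $(i,z)$ and $(0,z)$, we assign the polynomials
$$-t(t-i)^2(t+H),\qquad-(z-t)(t-i)^2(z+H-t),\qquad-t(z-t)(z^2+H-t^2).$$
At the corresponding point $p$, the two functions of the pair agree and exceed all others by at least $H$. For such a pair $(i,j)$, choose rational vectors $u_1,u_2$ that are orthogonal to $n_{ij}$ and to each other, with lengths in $[\xi H,2\xi H]$. A {\bf pin} consists of the five points
$$p-\lambda n_{ij}\in C_i,\qquad p+\lambda n_{ij}\pm u_1\in C_j,\qquad p+\lambda n_{ij}\pm u_2\in C_j,$$
where $1\leq\lambda\leq2$. At each of them, the function of its cluster exceeds all others by at least $1$. Using distinct $\lambda$, we take $\deg(i)$ pins for each of $(0,i)$ and $(i,z)$, and $|E|$ pins for $(0,z)$. Then $n=26|E|$. All coordinates are polynomially bounded, so scaling into the unit cube costs a polynomial factor in the margin.

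Suppose that a ranking of the vertices by $1,\dots,z-1$ decreases along all but $t$ arcs. Put $f_i:=b_i+3\xi\operatorname{rank}(i)$, $f_0:=b_0$ and $f_z:=b_z$. At all but $t$ points, the correct function then exceeds all others by at least $\xi$. This gives a margin of $z^{-O(1)}$.

Conversely, let an injective diagram with functions $f_i$, indexed by their labels, have error $t<|E|$. Call a pin intact if all of its points are correctly classified. Some pin of $(0,z)$ is intact. Call a vertex $i$ intact if both $(0,i)$ and $(i,z)$ have an intact pin. Every other vertex $i$ accounts for at least $\deg(i)$ errors.

For an intact pin of $(i,j)$, the gradient $g$ of $f_j-f_i$ satisfies $|g^Tu_1|,|g^Tu_2|<4g^Tn_{ij}$. So its angle with $s_j-s_i$ is $O(1/(\xi H))$. Subtract $f_0$ from all functions, and scale them such that $|\nabla f_z|=|s_z|$. The triangle $s_0s_is_z$ is non-degenerate and has integer vertices, so the sines of its angles are at least $z^{-O(1)}$. By the law of sines, $|\nabla f_i-s_i|\leq z^{O(1)}/H$ for all intact $i$.

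As $|x_e|=O(z^3)$ and $H$ is large, $f_i-b_i$ is within $\xi/2$ of a constant $o_i$ at all points $x_e$. If $e=(i,j)$ has intact ends and $x_e$ is correctly classified, then
$$0<f_i(x_e)-f_j(x_e)\leq o_i-o_j-\lambda_e+\xi\leq o_i-o_j .$$
So these arcs form an acyclic subgraph, and there are at most $t$ other arcs. The claim follows from $(\frac12-\eta)/26\geq1/100$. \qed
\end{proof}

\begin{thebibliography}{99}
\bibitem{aw} A. Adamaszek and A. Wiese. A QPTAS for maximum weight independent set of polygons with polylogarithmically many vertices. {\em Proc. SODA}, 2014.
\bibitem{afgk} A. Alpers, M. Fiedler, P. Gritzmann, and F. Klemm. Turning grain maps into diagrams. arXiv:2205.06650, 2022.
\bibitem{survey} A. Alpers, O. Furat, C. Jung, M. Neumann, C. Redenbach, A. Saken, and V. Schmidt. Fitting generalized power diagrams to 3D image data: a prerequisite for virtual materials testing. arXiv:2507.14268, 2025.
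\bibitem{aha} F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. {\em Algorithmica}, 20, 1998.
\bibitem{acg} G. Ausiello, P. Crescenzi, G. Gambosi, V. Kann, A. Marchetti-Spaccamela, and M. Protasi. {\em Complexity and Approximation}. Springer, 1999.
\bibitem{bl} I. B\'ar\'any and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. {\em Mathematika}, 35, 1988.
\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. {\em J. ACM}, 36, 1989.
\bibitem{b} S. Borgwardt. On soft power diagrams. arXiv:1307.3949, 2013.
\bibitem{bbgm} D. P. Bourne, M. Buze, T. Gallou\"et, and Q. M\'erigot. Polynomial diagrams for microstructure modelling. arXiv:2605.20816, 2026.
\bibitem{ckr} G. C\u{a}linescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. {\em SIAM J. Comput.}, 34, 2005.
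\bibitem{dim} I. Diakonikolas, G. Iakovidis, and M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.
\bibitem{dkm} I. Diakonikolas, D. M. Kane, and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.
\bibitem{gmr} V. Guruswami, R. Manokaran, and P. Raghavendra. Beating the random ordering is hard: inapproximability of maximum acyclic subgraph. {\em Proc. FOCS}, 2008.
\bibitem{hw} D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. {\em Discrete Comput. Geom.}, 2, 1987.
\bibitem{iw} P. Indyk and T. Wagner. Near-optimal (Euclidean) metric compression. {\em Proc. SODA}, 2017.
\bibitem{lt} R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. {\em SIAM J. Appl. Math.}, 36, 1979.
\bibitem{ms} S. Moran and S. Snir. Efficient approximation of convex recolorings. {\em J. Comput. System Sci.}, 73, 2007.
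\bibitem{mrr} N. H. Mustafa, R. Raman, and S. Ray. QPTAS for geometric set-cover problems via optimal separators. arXiv:1403.0835, 2014.
\bibitem{s} A. Schrijver. {\em Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{spettl} A. Spettl et al. Fitting Laguerre tessellation approximations to tomographic image data. arXiv:1508.01341, 2015.
\end{thebibliography}
\end{document}
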